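# A Short Primal Derivation of the Generalized Derivatives of Lexicographic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Gomez, Höffner, Khan and Barton showed that the lexicographic directional derivatives of the optimal values of a lexicographic linear program, with respect to its right-hand side, can be computed by linear programming. Their formula holds at interior points of the set of feasible right-hand sides, provided that no priority level is unbounded. This work gives a short proof. One directional differentiation is shown to append one column to the program, by rescaling feasible points. The formula then follows from a single induction and linear programming duality, with no chain rule and no theory of piecewise differentiable functions. The argument also yields elements of the Bouligand subdifferential, and it extends to lexicographically smooth parameterizations of the right-hand side that remain feasible.

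**Keywords** Lexicographic Linear Programming · Lexicographic Differentiation · Generalized Derivatives · Sensitivity Analysis

**Mathematics Subject Classification (2010)** 49J52 · 90C05 · 90C29 · 90C31

## 1 Introduction

In a lexicographic linear program (LLP), several linear objectives are minimized in order of priority. Such programs occur inside dynamic models of microbial metabolism, where the right-hand side depends on the state of the system [1]. Optimizing these models calls for derivatives of the optimal values, which are nonsmooth. Nesterov's lexicographic derivatives [2], and the lexicographic directional derivatives (LD-derivatives) of Khan and Barton [3], are suited to this purpose.

Höffner, Khan and Barton [4] computed the LD-derivatives of the optimal value of a single linear program (LP). Gomez, Höffner, Khan and Barton [5, Proposition 3.4] did so for LLPs with bounded priority levels, at interior right-hand sides. They differentiate one priority level at a time. Every level after the first is evaluated on the boundary of its own domain, where its dual solution set is unbounded and the usual chain rule is unavailable [5, Appendix B]. Their proof therefore introduces a weak form of lexicographic smoothness and a chain rule for it. These are combined with the local theory of piecewise affine functions, Clarke's generalized gradients, and the result of [4]. We know of no other proof.

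In this paper, all levels are differentiated together in the primal space, so the boundary problem does not arise. We show that *the directional derivative of the optimal values of a LLP is given by the same LLP with one more column*. The derivative is thus an object of the same kind as the function, and the step can be repeated. None of the tools listed above is used. In particular, the general chain rules in [5, Theorems 2.1 and 2.2] are bypassed rather than reproved.

The ingredients have precedents. The enlarged programs appear in [5, Remark 3.2], where they are deduced from the dual formula and observed to form a LLP. We obtain them directly and dualize last. Our key lemma is a polyhedral, vector-valued form of the classical identity $f'(z;d)=\inf_{s>0}\,[f(d+sz)-sf(z)]$ for a sublinear function $f$; see [6, Theorem 23.1]. Repeated differentiation of sublinear functions is also a known device [7, Section 3.1]. The view of a LLP as one program with an ordered vector objective is that of Isermann [8]; see also [9].

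Section 2 fixes the definitions and the facts needed from linear programming. Section 3 proves the main theorem and derives its consequences. Section 4 works through an example, and Section 5 concludes. Two proofs that the main theorem does not need are placed in Appendix A.

## 2 Mathematical Preliminaries

Inequalities $\le$ and $\ge$ between vectors are componentwise. We write $x\preceq y$ if $x=y$ or the first nonzero entry of $y-x$ is positive. This lexicographic order is total, and it is preserved by addition and by multiplication by positive scalars. A minimum in this order is written $\operatorname{lexmin}$.

We use two textbook facts [10, Chapters 7 and 8] about a feasible LP $\min\{c^Tv: Ev=y,\ v\ge0\}$. Neither needs a rank condition.

**(LP1)** If $c^Tw\ge0$ whenever $Ew=0$ and $w\ge0$, then the LP has an optimal solution.

**(LP2)** If the LP has an optimal solution, then its value equals $\max\{y^T\lambda: E^T\lambda\le c\}$. This maximum is attained in a finite set of dual feasible points that depends only on $E$ and $c$.

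The finite set is obtained by writing the dual polyhedron as a polytope plus a cone, and taking the vertices of the polytope.

### 2.1 LLPs and Their Stages

Let $A\in\mathbb R^{m\times n_v}$, and let $C$ have rows $c_0^T,\dots,c_{n_h}^T$. The LLP with data $(A,C)$ is

$$
h(z):=\operatorname{lexmin}\{Cv: Av=z,\ v\ge0\},\qquad z\in F:=\{Av: v\ge0\}. \tag{1}
$$

We call $F$ its *feasible cone* and $h=(h_0,\dots,h_{n_h})$ its *value function*. Let $A^i$ be $A$ with the rows $c_0^T,\dots,c_{i-1}^T$ added below it, and let $q^i(z):=(z,h_0(z),\dots,h_{i-1}(z))$. *Stage $i$* of (1) is the LP

$$
h_i(z)=\min\{c_i^Tv: A^iv=q^i(z),\ v\ge0\}. \tag{2}
$$

**Definition 2.1** The pair $(A,C)$ is *admissible* if $Cw\succeq0$ whenever $Aw=0$ and $w\ge0$.

*Remark 2.1* Equivalently, for every $i$, the conditions $A^iw=0$ and $w\ge0$ imply $c_i^Tw\ge0$. By (LP1), this says that no stage is unbounded below for any right-hand side. Admissibility is therefore Assumption 2.1 of [5] without its rank conditions.

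**Proposition 2.1** *Let $(A,C)$ be admissible. Then (1) has an optimal solution for every $z\in F$, and $h$ is Lipschitz continuous on $F$.*

*Proof:* Stage $0$ is feasible. A feasible stage has an optimal solution by (LP1), and that solution is feasible for the next stage. A solution of the last stage solves (1).

By (LP2), $h_i(z)=\max_{\lambda\in V_i}q^i(z)^T\lambda$ for a finite set $V_i$ independent of $z$. Hence $h_i$ is Lipschitz on $F$ if $h_0,\dots,h_{i-1}$ are, and the claim follows by induction. □

### 2.2 Lexicographic Differentiation

The directional derivative of a function $\rho$ is $\rho'(x;d):=\lim_{t\downarrow0}(\rho(x+td)-\rho(x))/t$.

**Definition 2.2** [2,3] Let $\rho$ be defined and Lipschitz near $x\in\mathbb R^m$. It is *lexicographically smooth* (*l-smooth*) at $x$ if, for every $p$ and every $M=[m_1\cdots m_p]\in\mathbb R^{m\times p}$, the functions

$$
\rho^{(0)}:=\rho'(x;\cdot),\qquad \rho^{(j)}:=[\rho^{(j-1)}]'(m_j;\cdot),\quad j=1,\dots,p,
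$$

exist on all of $\mathbb R^m$. Its *LD-derivative* is then $\rho'(x;M):=[\rho^{(0)}(m_1)\ \cdots\ \rho^{(p-1)}(m_p)]$.

The dependence of $\rho^{(j)}$ on $x$ and $M$ is suppressed. The *B-subdifferential* $\partial_B\rho(x)$ is the set of limits of Jacobians of $\rho$ along sequences of differentiability points that converge to $x$.

## 3 LD-Derivatives of Lexicographic Linear Programs

### 3.1 Differentiation by Appending Columns

**Lemma 3.1** *Let $(A,C)$ be admissible and let $z\in F$. Then the pair*

$$
\hat A:=[\,A\ \ {-z}\,],\qquad \hat C:=[\,C\ \ {-h(z)}\,]
$$

*is admissible. Its feasible cone $\hat F$ consists of those $d$ for which $z+td\in F$ for some $t>0$. For each $d\in\hat F$ and all sufficiently small $t>0$, we have $z+td\in F$, and its value function $\hat h$ satisfies*

$$
h(z+td)=h(z)+t\,\hat h(d). \tag{3}
$$

*Proof:* Let $v^*$ be optimal for (1) at $z$. Suppose that $(w,s)\ge0$ satisfies $Aw-sz=d$, and take $t>0$ with $ts\le1$. The point $tw+(1-ts)v^*$ is nonnegative, and $A$ maps it to $z+td$. Thus $z+td\in F$, and comparing its cost with $h(z+td)$ gives

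$$
\frac{h(z+td)-h(z)}{t}\ \preceq\ Cw-s\,h(z). \tag{4}
$$

For $d=0$ the left side vanishes, so $(\hat A,\hat C)$ is admissible. For any $d\in\hat F$, Proposition 2.1 therefore lets us choose $(w,s)$ optimal. The right side of (4) is then $\hat h(d)$.

Conversely, suppose that $t>0$ and $z+td\in F$, and let $v$ be optimal for (1) at $z+td$. Then $(v/t,\,1/t)$ is feasible for the enlarged LLP at $d$, and its cost is the left side of (4). Hence $d\in\hat F$, and the left side of (4) is $\succeq\hat h(d)$. The two inequalities give (3). □

The main theorem follows by iterating this lemma. Formula (6) below is Proposition 3.4 of [5].

**Theorem 3.1** *Let $(A,C)$ be admissible and let $b_0\in\operatorname{int}(F)$. Then $h$ and all $q^i$ are l-smooth at $b_0$. Given $M\in\mathbb R^{m\times p}$ and $j\in\{0,\dots,p\}$, put*

$$
Z_j:=[\,b_0\ \ m_1\ \cdots\ m_j\,],\qquad Y_j:=[\,h(b_0)\ \ h^{(0)}(m_1)\ \cdots\ h^{(j-1)}(m_j)\,].
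$$

*Then, for every $d\in\mathbb R^m$,*

$$
h^{(j)}(d)=\operatorname{lexmin}\{Cv-Y_js:\ Av-Z_js=d,\ v\ge0,\ s\ge0\}, \tag{5}
$$

*and for every $i\in\{0,\dots,n_h\}$,*

$$
\begin{aligned}
h_i^{(j)}(d)=\max_{\lambda\in\mathbb R^{m+i}}\ \ &[q^i]^{(j)}(d)^T\lambda\\
\text{s.t.}\ \ &(A^i)^T\lambda\le c_i,\\
&q^i(b_0)^T\lambda\ge h_i(b_0),\\
&[q^i]^{(k-1)}(m_k)^T\lambda\ge h_i^{(k-1)}(m_k),\quad k=1,\dots,j.
\end{aligned} \tag{6}
$$

*Proof:* We claim that $([A\ \ {-Z_j}],[C\ \ {-Y_j}])$ is admissible, with feasible cone $\mathbb R^m$ and value function $h^{(j)}$. Since $b_0$ is interior, Lemma 3.1 at $z=b_0$ proves this for $j=0$. If the claim holds for $j-1$, apply Lemma 3.1 to that pair at $z=m_j$. The appended columns are $-m_j$ and $-h^{(j-1)}(m_j)$, and by (3) the new value function is $[h^{(j-1)}]'(m_j;\cdot)=h^{(j)}$. This proves the claim and (5). Since $h$ is Lipschitz by Proposition 2.1, it is l-smooth at $b_0$.

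Differentiation acts componentwise, so $q^i$ is also l-smooth, with

$$
[q^i]^{(k)}(d)=\big(d,\,h_0^{(k)}(d),\dots,h_{i-1}^{(k)}(d)\big).
$$

Stage $i$ of the LLP (5) therefore reads

$$
\begin{aligned}
h_i^{(j)}(d)=\min_{v\ge0,\ s\ge0}\ \ &c_i^Tv-s_0\,h_i(b_0)-\sum_{k=1}^js_k\,h_i^{(k-1)}(m_k)\\
\text{s.t.}\ \ &A^iv-s_0\,q^i(b_0)-\sum_{k=1}^js_k\,[q^i]^{(k-1)}(m_k)=[q^i]^{(j)}(d).
\end{aligned} \tag{7}
$$

Its dual is (6), and (LP2) completes the proof. □

*Remark 3.1* The hypotheses are implied by Assumption 3.1 of [5]. A nonempty interior forces $A$ to have full row rank, but the rank conditions on $A^i$ for $i\ge1$ are not needed. The LP (7) is the primal formula of [5, Remark 3.2].

As in [5, Corollary 3.1], one multiplier per stage determines a whole row of the LD-derivative.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, let $p\ge1$ and let $\lambda_i$ solve (6) with $j=p-1$ and $d=m_p$. Then $h_i'(b_0;M)=\lambda_i^T\,[q^i]'(b_0;M)$.*

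*Proof:* Let $1\le k\le p$. Since $\lambda_i$ is feasible for (6) with $j=k-1$, we have $\lambda_i^T[q^i]^{(k-1)}(m_k)\le h_i^{(k-1)}(m_k)$. The reverse inequality is one of the constraints on $\lambda_i$ if $k<p$, and it follows from optimality if $k=p$. □

In [5], the next statement is taken from the theory of piecewise differentiable functions [3]. It can also be deduced directly from (5).

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, if $M\in\mathbb R^{m\times m}$ is invertible, then $h'(b_0;M)M^{-1}\in\partial_Bh(b_0)$.*

*Proof:* See Appendix A. □

### 3.2 Parameterized Right-Hand Sides and the Phase I Extension

Lemma 3.1 does not require $z$ to be interior. It therefore also covers parameterized right-hand sides that meet the boundary of $F$.

**Proposition 3.1** *Let $(A,C)$ be admissible, let $U\subset\mathbb R^r$ be open, and let $\beta:U\to\mathbb R^m$ be l-smooth at $u_0\in U$ with $\beta(U)\subset F$. Then $h\circ\beta$ is l-smooth at $u_0$. For $M\in\mathbb R^{r\times p}$ and $d\in\mathbb R^r$, formulas (6) and (7) hold with $h\circ\beta$, $q^i\circ\beta$ and $u_0$ in place of $h$, $q^i$ and $b_0$.*

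*Proof:* See Appendix A. □

Taking $\beta$ affine gives [5, Remark 3.3]. The Phase I extension of [5, Proposition 3.6] is the LLP with data

$$
A^E:=[\,A\ \ I\ \ {-I}\,],\qquad C^E:=\begin{bmatrix}0&\mathbf 1^T&\mathbf 1^T\\ C&0&0\end{bmatrix},
$$

where $\mathbf 1$ is the vector of ones. Denote its value function by $h^E$.

**Proposition 3.2** *Let $(A,C)$ be admissible. Then Theorem 3.1 applies to $h^E$ at every point of $\mathbb R^m$. The first component of $h^E$ vanishes exactly on $F$, and there the remaining components equal $h$.*

*Proof:* The feasible cone of $A^E$ is $\mathbb R^m$. The first cost of a nonnegative point $(v,s_+,s_-)$ is nonnegative, and it is zero exactly when $s_+=s_-=0$. In that case the constraints and the remaining costs are those of (1). This proves both the admissibility of $(A^E,C^E)$ and the last assertion. □

## 4 Example

*Example 4.1* The following LLP, from [5, Appendix C], is put in the form (1) by adding slack variables:

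$$
h(z)=\operatorname{lexmin}\{(-v_1,-v_2):\ v_1\le z_1,\ v_1+v_2\le z_2,\ v\ge0\}.
$$

Take $b_0=(1,1)$ and $M=-I$, so that $h(b_0)=(-1,0)$. The first appended column replaces $v_1$ by the free variable $x=v_1-s_0$. Hence

$$
\begin{aligned}
h^{(0)}(d)&=\operatorname{lexmin}\{(-x,-v_2):\ x\le d_1,\ x+v_2\le d_2,\ v_2\ge0\}\\
&=\big(-\min\{d_1,d_2\},\ \min\{0,d_1-d_2\}\big),
\end{aligned}
$$

and $h^{(0)}(m_1)=(1,-1)$. After the second column is appended, both $\xi=x+s_1$ and $\eta=v_2-s_1$ are free, and

$$
h^{(1)}(d)=\operatorname{lexmin}\{(-\xi,-\eta):\ \xi\le d_1,\ \xi+\eta\le d_2\}=(-d_1,\ d_1-d_2).
$$

Thus, in agreement with [5],

$$
h'(b_0;M)=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\qquad h'(b_0;M)M^{-1}=\begin{bmatrix}-1&0\\1&-1\end{bmatrix}\in\partial_Bh(b_0).
$$

The dual solution set of stage $1$ at $b_0$ is $\{\lambda:\lambda_1\le0,\ \lambda_2\le-1,\ \lambda_3=\lambda_1+\lambda_2\}$. It is unbounded, but this plays no role in the calculation.

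## 5 Conclusions

Differentiating the value function of an admissible LLP along feasible directions appends one column to its data and preserves admissibility. At an interior right-hand side, repeating this step produces all of the lexicographic derivatives, and the dual formula of [5] is the dual of a single stage of the resulting LLP. The whole proof consists of Proposition 2.1, Lemma 3.1 and one induction, and it relies only on textbook linear programming.

## Appendix A

**Proof of Corollary 3.2.** Write $m_0:=b_0$, let $y_0,\dots,y_m$ be the columns of $Y_m$, and put $J:=h'(b_0;M)M^{-1}$. Then $Jm_k=y_k$ for $k\ge1$.

Consider the LLP (5) with $j=m$. For $0\le k\le m$, the right-hand side $m_k$ has a feasible point $(v^k,s^k)$ of cost $y_k$ with $s^k_l=0$ for $l\ge k$. To obtain it, pad with zeros an optimal solution of the earlier LLP that defines $y_k$. The right-hand side $-m_k$ has a feasible point of cost $-y_k$, given by the $k$th appended column alone.

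Every $d$ is a nonnegative combination of $\pm m_1,\dots,\pm m_m$, so it has a feasible point of cost $Jd$. Adding such a point for $-d$ to an arbitrary feasible point for $d$ gives a feasible point for $0$. By admissibility, every feasible point for $d$ therefore has cost $\succeq Jd$. Taking $d=\pm m_0$ gives $y_0=Jm_0$, so $Y_m=JZ_m$. Taking points with $s=0$ gives $h(z)\succeq Jz$ on $F$.

It follows that $h(z)=Jz$ on the convex cone

$$
K:=\{Av:\ v\ge0,\ Cv=JAv\}.
$$

Moreover,

$$
Cv^k=y_k+Y_ms^k=J(m_k+Z_ms^k)=JAv^k,
$$

so $m_k+\sum_{l<k}s^k_lm_l=Av^k\in K$. Hence $b_0\in K$ and, by induction, every $m_k$ lies in the span of $K$. The convex cone $K$ thus has nonempty interior, and $b_0$ is a limit of interior points of $K$. At each of these points, $h$ has Jacobian $J$. □

**Proof of Proposition 3.1.** We first treat one differentiation, for an arbitrary admissible pair. Let $\gamma$ map an open set into its feasible cone $F$, and suppose that $\gamma$ is directionally differentiable at $x$. Form the enlarged pair of Lemma 3.1 at $z=\gamma(x)$, and put $e=\gamma'(x;d)$.

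By Lemma 3.1, the quotients $(\gamma(x+td)-z)/t$ lie in $\hat F$. This cone is finitely generated and hence closed, so $e\in\hat F$. In particular, $z+te\in F$ for small $t>0$. Since $h$ is Lipschitz on $F$, the usual Lipschitz estimate (as in the proof of [5, Theorem 2.1]) and (3) give

$$
h(\gamma(x+td))=h(z+te)+o(t)=h(z)+t\,\hat h(e)+o(t).
$$

Thus $\gamma'(x;\cdot)$ maps into $\hat F$, and $(h\circ\gamma)'(x;\cdot)=\hat h\circ\gamma'(x;\cdot)$.

Apply this first with $\gamma=\beta$ and $x=u_0$. Then apply it to the successive enlarged pairs, with $\gamma=\beta^{(j-1)}$ and $x=m_j$. It follows that $(h\circ\beta)^{(j)}(d)$ exists and is the value of the LLP in (5) with right-hand side $\beta^{(j)}(d)$ and with

$$
\begin{aligned}
Z_j&=[\,\beta(u_0)\ \ \beta^{(0)}(m_1)\ \cdots\ \beta^{(j-1)}(m_j)\,],\\
Y_j&=[\,(h\circ\beta)(u_0)\ \ (h\circ\beta)^{(0)}(m_1)\ \cdots\ (h\circ\beta)^{(j-1)}(m_j)\,].
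\end{aligned}
$$

The function $h\circ\beta$ is Lipschitz near $u_0$, so it is l-smooth there. Stage $i$ of this LLP is (7) with the stated replacements, and its dual is (6). □

## References

1. Harwood, S.M., Höffner, K., Barton, P.I.: Efficient solution of ordinary differential equations with a parametric lexicographic linear program embedded. Numerische Mathematik **133**(4), 623–653 (2016)
2. Nesterov, Y.: Lexicographic differentiation of nonsmooth functions. Mathematical Programming **104**(2–3), 669–700 (2005)
3. Khan, K.A., Barton, P.I.: A vector forward mode of automatic differentiation for generalized derivative evaluation. Optimization Methods and Software **30**(6), 1185–1212 (2015)
4. Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of dynamic systems with a linear program embedded. Automatica **63**, 198–208 (2016)
5. Gomez, J.A., Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of lexicographic linear programs. Journal of Optimization Theory and Applications **178**(2), 477–501 (2018). Numbering follows the authors' final manuscript, https://hdl.handle.net/1721.1/131873
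6. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
7. Borwein, J.M., Lewis, A.S.: Convex Analysis and Nonlinear Optimization: Theory and Examples, 2nd edn. Springer, New York (2006)
8. Isermann, H.: Linear lexicographic optimization. OR Spektrum **4**, 223–228 (1982)
9. Tellache, N.E., Meunier, F., Parmentier, A.: Linear lexicographic optimization and preferential bidding system. arXiv:2201.08907 (2022)
10. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
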